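# Sharp Limits of Granger-Causal Discovery in Large Nonstationary Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a Granger-causal unit can be found in a large panel in which few units are causal. We propose peer-group power enhancement (PG-PE), which groups units by their early history and tests them on later data. Its probability of any false discovery vanishes as the number of units $N$ grows, uniformly over the panel length $T$, heterogeneous coefficients, unit or explosive roots, feedback, and contemporaneous cross-sectional dependence. In Gaussian benchmark panels with persistent or stationary predictors, this robustness costs nothing in the critical sparsity: PG-PE matches a Bayes rule that knows the data-generating law and need not control errors. We also compute the limit. For a random-walk predictor with innovation correlation $\rho$, and a fraction $N^{-b}$ of causal units, the critical standardized coefficient is $\pi b\sqrt{1-\rho^2}/(T\sqrt{1-b})$. Discovery remains possible where every causal unit has a smaller Wald statistic than polynomially many non-causal units.

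## 1. Introduction

Panel tests of Granger (1969) non-causality ask whether one series helps to predict another in at least one unit. Dumitrescu & Hurlin (2012) average unit-level Wald statistics, and Juodis et al. (2021) use a bias-corrected pooled estimator. Both can miss effects confined to a few units. Following the power enhancement principle of Fan et al. (2015), Gu & Yu (2026) add a component $J_{PE}$ that fires when the largest Wald statistic exceeds roughly $2\log N\log\log T$. They also use it to name the units responsible for a rejection. Their theory assumes stationarity and cross-sectional independence, and they leave both extensions open.

Some tools exist for each extension. Emirmahmutoglu & Kose (2011) combine lag-augmented tests for integrated series, Minorics et al. (2022) aggregate dependent $p$-values, and Hjalmarsson (2010) pools regressions with persistent predictors. These works do not determine how weak and how rare an effect can be while remaining discoverable.

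Limits of this kind are known for sparse mixtures with a specified null distribution (Ingster, 1997; Donoho & Jin, 2004; Cai & Wu, 2014; Kotekal, 2021). A panel has no such null distribution. With a persistent predictor, the law of a Wald statistic depends on a root that cannot be estimated accurately enough from one unit (Elliott & Stock, 1994), and every unit has its own root.

We show that the limit for a known null can nevertheless be reached. Theorem 3.2 gives an error guarantee that needs neither stationarity nor independent units. Theorem 3.5 shows that the same procedure matches an oracle in two benchmark families. Theorems 3.6 and 3.8 compute the limit for heterogeneous local-to-unity predictors, for stationary predictors, and across the transition between them.

Several ingredients are classical. Screening on one part of a sample and testing on another goes back at least to Cox (1975); see also Wasserman & Roeder (2009). Data-driven hypothesis weights appear in Rubin et al. (2006) and Ignatiadis et al. (2016). Reading a boundary off the tail of a likelihood ratio follows Cai & Wu (2014) and Kotekal (2021), and boundaries at constant signal strength also occur under variance contamination (Arias-Castro & Huang, 2018). The new step is that ranks within peer groups can replace the unknown likelihood ratio, so the null law never has to be estimated.

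## 2. Methods

### 2.1. Model Setup

For $i=1,\dots,N$ and $t=1,\dots,T$, with observed initial values and a fixed lag order $K$, let

$$y_{i,t}=\alpha_i+\sum_{j=1}^K\gamma_{ij}y_{i,t-j}+\sum_{j=1}^K\beta_{ij}x_{i,t-j}+\epsilon_{i,t}.\tag{1}$$

Unit $i$ is *null* if $\beta_{i1}=\dots=\beta_{iK}=0$ and *causal* otherwise. A discovery procedure returns a set $\widehat{\mathcal C}$ of units. It also tests global non-causality, by rejecting when $\widehat{\mathcal C}\neq\emptyset$.

**Notation.** The symbols $C$, $\lesssim$ and $\asymp$ involve constants free of $N$ and $T$. We write $\|v\|_V^2=v^\top Vv$, and $\preceq$ is the positive semidefinite order. The unit index is dropped when possible.

### 2.2. Peer-Group Power Enhancement

Put $m_0=\lfloor T/\lceil\log^2N\rceil\rfloor$, $h=(\log N)^{-6}$ and $\omega=\exp(\sqrt{\log N})$. For each positive multiple $m$ of $m_0$ with $2m<T$, split the sample at $t=T-2m$ and carry out three steps.

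**Step 1: form peer groups.** In this step sums run over $s=1,\dots,t$. Let $q_s=(1,y_s,\dots,y_{s-K},x_s,\dots,x_{s-K})^\top$. Let $\hat u_s$ be $x_s-x_0$, scaled so that its increments have mean square one. Let $\hat w_s$ be the residual from regressing $y_s$ on a constant and its $K$ lags, also scaled to have mean square one. Each unit has three summaries:

$$\hat S^{(0)}=0,\qquad \hat S^{(1)}=\frac1{\sqrt T}\sum q_sq_s^\top,$$

$$\hat S^{(2)}=\Big(\frac{\hat u_t}{\sqrt T},\ \frac{\sum\hat u_{s-1}}{t\sqrt T},\ \frac{\sum\hat u_{s-1}\Delta\hat u_s}{T},\ \frac{\sum\hat u_{s-1}^2}{T^2},\ \frac{\sum\hat u_{s-1}\hat w_s}{T},\ \frac{\sum\hat w_s\Delta\hat u_s}{t}\Big).$$

For each summary, partition its range into cubes of side $h$. Units in the same cube are *peers*, and units with an undefined summary form one further group. Let $M$ be the number of nonempty groups. Let $k_i\ge1$ be the rank of the label $i$ within its group.

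**Step 2: test on the remaining data.** On periods $t+1,\dots,T$, regress $y_s$ on a constant and its $K$ lags, obtaining the residual sum of squares $\mathrm{RSS}_0$. Then add either the $K$ lags of $x$, or a step regressor equal to $1$ on the first half of the window and $-1$ on the second. Each choice gives an $\mathrm{RSS}_1$ and a statistic $2m(\mathrm{RSS}_0-\mathrm{RSS}_1)/\mathrm{RSS}_0$.

Let $z_s$ be the enlarged regressor vector and $V=\sum_{s>t}z_sz_s^\top$. Let $V_0$ be the matrix built in the same way from the window $1,\dots,t$. The statistic is set to zero unless it is well defined, $V_0$ is invertible, and

$$\omega^{-1}V_0\preceq V\preceq\omega V_0,\qquad \max_{s>t}z_s^\top V^{-1}z_s\le(\log N)^{-2}.\tag{2}$$

Let $W_i$ be the larger of the two statistics.

**Step 3: select.** Put unit $i$ in $\widehat{\mathcal C}$ if, for some split and some summary,

$$W_i>\delta_i:=2\log(Mk_i)+(\log N)^{3/4}.\tag{3}$$

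*Remark 2.1.* The term $2\log N$ in a maximum test pays for searching $N$ units. If an oracle can locate causal units, they form the majority in some peer groups. The first members of those groups face much lower thresholds, and a short final window is enough to confirm them. We never need to know which groups these are.

## 3. Theoretical Properties

All proofs are in Appendix A. We begin with error control.

**Assumption 3.1.** All series are adapted to a common filtration $(\mathcal F_t)$. For every null unit,

$$\mathbb E(\epsilon_{i,t}\mid\mathcal F_{t-1})=0,\quad \mathbb E(\epsilon_{i,t}^2\mid\mathcal F_{t-1})=\sigma_i^2>0,\quad \mathbb E\big(e^{|\epsilon_{i,t}|/(K_\epsilon\sigma_i)}\mid\mathcal F_{t-1}\big)\le2.$$

The coefficients and initial values are unrestricted. The predictors may depend in any way on the history of the whole panel. Errors of different units may have any contemporaneous dependence.

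**Theorem 3.2** (Uniform error control). *Under Assumption 3.1, there is $C=C(K,K_\epsilon)$ such that, for all $N\ge3$ and all $T$,*

$$\mathbb P(\widehat{\mathcal C}\text{ contains a null unit})\le C\exp\{-(\log N)^{3/4}/4\}.$$

Thus $\sqrt N|\widehat{\mathcal C}|$ is a power enhancement component: adding it to a valid test statistic preserves asymptotic size and cannot reduce power. To study optimality, we use two benchmark families.

**Assumption 3.3.** We have $N\to\infty$ and $\log N=T^{o(1)}$. Units are independent and start from zero. Each is causal with probability $p=N^{-b}$, for a fixed $b\in(0,1)$. For a fixed $\Lambda>1$, one of the following holds.

**(P) Persistent predictors.** Here $x_{i,t}=\tau_iu_{i,t}$, $\epsilon_{i,t}=\sigma_ie_{i,t}$, and

$$u_{i,t}=(1+c_i/T)u_{i,t-1}+v_{i,t},\qquad \beta_{i1}=\frac{\sigma_i\theta_i}{\tau_iT},\qquad\beta_{ij}=0\quad(j\ge2).$$

- The pairs $(e_{i,t},v_{i,t})$ are i.i.d. over time and centered Gaussian, with unit variances and correlation $\rho_i$. The $\rho_i$ are i.i.d. and independent of the other parameters, with $|\rho_i|\le1-1/\Lambda$.
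- The pair $(\theta_i,c_i)$ has law $G_0$ for null units and $G_1$ for causal units. For some $a=a_N\in[1,\log N]$, both laws satisfy $-\Lambda a\le c\le\Lambda-a/\Lambda$, and $G_1$ satisfies $a/\Lambda\le|\theta|\le\Lambda a$.
- The constants $\sigma_i,\tau_i>0$ are arbitrary. The intercepts satisfy $|\alpha_i|\le2\sigma_i\log N$, and the vectors $\gamma_i$ lie in a fixed compact subset of the stability region.

**(S) Stable dynamics.** Each $(y_{i,t},x_{i,t})$ is a Gaussian VAR($K$) with intercept, error covariance $\Sigma$, and coefficient matrix $\Pi+\sqrt{\log N/T}\,\Delta_i$.

- The type $(\Pi,\Sigma)$ is drawn independently of the other parameters from a fixed, finitely supported law on stable null models with $\Sigma\succ0$.
- The matrix $\Delta_i$ has law $G_0$ for null units and $G_1$ for causal units. Always $\|\Delta_i\|\le\Lambda$, and under $G_1$ its $\beta$-block has norm at least $1/\Lambda$.

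In both families, $G_0$ and $G_1$ are otherwise arbitrary and may change with $N$.

An *oracle* knows the benchmark model and observes the data together with every $\rho_i$ or type. In (P) it also knows every $\gamma_i,\sigma_i,\tau_i$, but not the intercepts. Write $P$ and $Q$ for the laws of a null and a causal unit, and $L=dQ/dP$ for the likelihood ratio of what the oracle observes about one unit. In (P), the intercept is removed by basing $L$ on $\rho$, the path $u$, and the differences $w_s-w_1$, where

$$w_s=\frac{y_s-\alpha-\sum_j\gamma_jy_{s-j}}{\sigma}=\frac\theta Tu_{s-1}+e_s.$$

We say that PG-PE *succeeds* if, with probability tending to one, $\widehat{\mathcal C}$ is nonempty and contains only causal units. In (P) this must hold for all admissible constants. Discovery is *impossible* if every oracle rule that names one unit names a causal one with probability tending to zero, in (P) for some admissible intercepts.

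The following proposition isolates the mechanism. It does not use the form of either benchmark.

**Proposition 3.4** (Peer-group principle). *Fix a split and a summary $\hat S_i$. Let $S_i$ be random vectors and $F_i$ events such that the triples (status, $S_i$, $\mathbf 1_{F_i}$) are i.i.d., each unit being causal with probability $p$. Let $x=\eta_0\log N$, and fix $\eta_0,\xi_0\in(0,1)$. Let $R_0$ be a set and $R^+$ its $4h\log N$-neighborhood in the maximum norm. Suppose that:*

*(a) $Np\,Q(S\in R_0)\ge e^x$;*

*(b) $P(S\in R)\le p\,Q(S\in R)$ for all measurable $R\subset R^+$;*

*(c) $Q(F\mid S)\ge e^{-(1-\xi_0)x}$ on $\{S\in R^+\}$;*

*(d) with probability tending to one, $\max_i\|\hat S_i-S_i\|_\infty\le h$, $M\le N^{o(1)}$, and $W_i\ge2x$ for every causal unit for which $F_i$ occurs.*

*Then $\widehat{\mathcal C}$ contains a causal unit with probability tending to one.*

Define $\mathcal D_N(x)=N^{1-b}Q(L\ge N^x)$, the expected number of causal units whose likelihood ratio reaches $N^x$.

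**Theorem 3.5** (Oracle optimality). *Under Assumption 3.3, for any fixed $\eta>0$:*

*(i) if $\mathcal D_N(b+\eta)\ge N^\eta$ for all large $N$, then PG-PE succeeds;*

*(ii) if $\mathcal D_N(b-\eta)\to0$, then discovery is impossible.*

*Consequently, if at sparsity $b$ an oracle names a causal unit with probability bounded away from zero (in (P), uniformly in the intercepts), then PG-PE succeeds at every sparsity $b'\in(0,b)$.*

The oracle may rely on independence, Gaussianity and the exact laws $G_0,G_1$, and it is not penalized for a wrong answer. PG-PE is given none of this information.

We next compute the limit for local-to-unity predictors. For absolutely continuous $f$ on $[0,1]$ with $f(0)=0$ and $f'\in L^2$, put $\tilde f=f-\int_0^1f$. For $\zeta\in\mathbb R$, define

$$\mu_{\theta,c}=\frac{\theta-\rho c}{\sqrt{1-\rho^2}},\qquad I_j(f,\zeta)=\min_{(\theta,c)\in\operatorname{supp}G_j}\frac12\Big\{\int_0^1(f'-cf)^2+\big(\zeta-\mu_{\theta,c}\|\tilde f\|_2\big)^2\Big\}.$$

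Let $\lambda(c)$ be the best constant in $\|\tilde f\|_2^2\le\lambda(c)\int(f'-cf)^2$. Wirtinger's inequality gives $\lambda(0)=\pi^{-2}$.

**Theorem 3.6** (Heterogeneous local-to-unity predictors). *In (P), let $a=1$, and let $G_0$, $G_1$ and $\rho_i=\rho$ be fixed. Put*

$$b^*=1-\inf_{(f,\zeta)\ne0}\frac{I_1(f,\zeta)}{I_0(f,\zeta)}.$$

*(i) PG-PE succeeds if $b<b^*$, and discovery is impossible if $b>b^*$.*

*(ii) If $b>\max(b^*,1/2)$, every test of global non-causality has, for some admissible intercepts, power at most its size plus $o(1)$.*

*(iii) If $G_0,G_1$ are point masses at $(0,c)$ and $(\theta,c)$, then*

$$\frac{(b^*)^2}{1-b^*}=\varpi:=\frac{\theta^2\lambda(c)}{1-\rho^2}.$$

For a random walk the boundary is therefore $|\theta|=\pi b\sqrt{1-\rho^2}/\sqrt{1-b}$. It has no factor $\sqrt{\log N}$, because a few units have unusually informative predictor paths. For $b>1/2$ it is also the exact boundary for global testing.

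**Proposition 3.7** (Wald ranking is suboptimal). *In Theorem 3.6(iii), let $K=1$ and $\rho=0$. If $\varpi<b/(1-b)$, there is $\eta>0$ such that, with probability tending to one, at least $N^\eta$ null units have a larger full-sample Wald statistic than every causal unit. For every fixed $\theta$, the component $J_{PE}$ of Gu & Yu (2026) is zero with probability tending to one.*

So when $b^2/(1-b)<\varpi<b/(1-b)$, PG-PE succeeds while no common threshold on the Wald statistics does, even one chosen from the data.

**Theorem 3.8** (From unit roots to stationarity). *In each case below, PG-PE succeeds if the displayed inequality holds, and discovery is impossible if it is strictly reversed.*

*(i) In (P), let $\rho$ be fixed, let all units have $c=-\kappa\log N$ with $\kappa>0$, and let causal units have $\theta=\theta_0\log N$:*

$$\frac{|\theta_0|}{\sqrt{1-\rho^2}}>2\sqrt{\kappa+1-b}-2\sqrt{(\kappa+1)(1-b)}.$$

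*(ii) In (S), let there be one type, with error correlation $\rho$ and $\sigma^2=\Sigma_{11}$. Let null units have $\Delta=0$, and let causal units differ only by $\beta=\beta_0\sqrt{\log N/T}$. With $X$ the stationary vector of $K$ lags of $x$ under the null:*

$$r_*:=\frac{\beta_0^\top\mathbb E(XX^\top)\beta_0}{2\sigma^2(1-\rho^2)}>(1-\sqrt{1-b})^2.$$

The boundary in (i) behaves like $\kappa b/\sqrt{1-b}$ as $\kappa\to0$ and like $2\sqrt\kappa(1-\sqrt{1-b})$ as $\kappa\to\infty$. Its shape therefore changes from the unit-root form to the stationary form when the root is at distance of order $(\log N)/T$ from one.

In (ii), write the Wald noncentrality as $(2r+o(1))\log N$. Then $r\le(1-\rho^2)r_*$, so PG-PE can succeed with $r$ arbitrarily small. This is below the Ingster–Donoho–Jin boundary computed from the Wald noncentrality. The factor $1-\rho^2$ is the familiar gain from knowing the predictor's dynamics (Campbell & Yogo, 2006). Here it is obtained by a procedure that stays valid when those dynamics are arbitrary.

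## 4. Discussion

Sparse Granger-causal discovery can be made valid without stationarity or independent units, at no cost in the critical sparsity for the benchmarks studied. The Wald statistics are not enough for this, because the rest of each unit's history shows where to look.

The results have limits. Optimality is proved only under Assumption 3.3, which is much narrower than Assumption 3.1. The latter excludes serially correlated errors and time-varying conditional variances. Pooled tests may reject the global null when no single unit can be named, and we rule this out only in Theorem 3.6(ii). Finally, the tuning constants were chosen for the proofs and would need calibration for panels of moderate size. No simulations are reported.

# Appendix

## A. Technical Lemmas and Proofs

A statement about one unit holds *with high probability* (w.h.p.) if it fails with probability $O(N^{-3})$, conditionally on the unit's parameters and uniformly in them. It then holds for all units with probability tending to one. We write $O^*(r)$ for a quantity bounded w.h.p. by $r$ times a fixed power of $\log N$. Under Assumption 3.3, $O^*(T^{-1/2})$ is smaller than every negative power of $\log N$.

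We use two standard Gaussian bounds.

- **(F1)** A polynomial $F$ of degree at most two in Gaussian variables satisfies $|F|\lesssim(\mathbb EF^2)^{1/2}\log N$ w.h.p. (Janson, 1997, Theorem 6.7).
- **(F2)** Let $X$ be Gaussian of dimension $O(n)$, where $n\ge\log N$, with bounded mean entries. If $\operatorname{Cov}X$ and $H$ have bounded operator norms, then $|X^\top HX-\mathbb EX^\top HX|\lesssim\sqrt{n\log N}$ w.h.p. (Rudelson & Vershynin, 2013).

### A.1. Lemmas

The first lemma is a self-normalized bound in the spirit of de la Peña et al. (2004).

**Lemma A.1.** *Under Assumption 3.1, for a null unit, a split $t$, and any $\mathcal F_t$-measurable $\delta\in[0,5\log N]$,*

$$\mathbb P(W_i>\delta\mid\mathcal F_t)\le\exp(-\delta/2+C\sqrt{\log N}).$$

*Proof.* Take $\sigma_i=1$ and $N$ large, and consider one of the two regressions. The leverages sum to at least one, so (2) forces $2m\ge\log^2N$. Let $P_0,P_1$ project onto the smaller and larger sets of regressors. The statistic equals

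$$2m\frac{\|P_1\epsilon\|^2-\|P_0\epsilon\|^2}{\|\epsilon\|^2-\|P_0\epsilon\|^2}\le\frac{2m}{\|\epsilon\|^2}\|\Xi\|_{V^{-1}}^2,\qquad\Xi=\sum_{s>t}z_s\epsilon_s.$$

The conditional fourth moments are bounded, and $e^{-v}\le1-v+v^2/2$ for $v\ge0$. A Chernoff bound therefore gives $\|\epsilon\|^2\ge2m(1-C/\sqrt{\log N})$, except with conditional probability $N^{-3}\le e^{-\delta/2}$. It remains to bound the event that (2) holds and $\|\Xi\|_{V^{-1}}^2\ge2x$, where $x=\delta/2-C\sqrt{\log N}$. We may assume $x\ge1$.

In the norm $\|\cdot\|_{V_0}$, take a net of mesh $\omega^{-1/2}/\log N$ in the ball of radius $\sqrt{5\omega\log N}$. It can be chosen $\mathcal F_t$-measurable, with at most $e^{C\sqrt{\log N}}$ points. On the event in question, some net point $\lambda$ is within $1/\log N$ of $\sqrt{2x}\,V^{-1}\Xi/\|\Xi\|_{V^{-1}}$ in the norm $\|\cdot\|_V$. Hence

$$\lambda^\top\Xi\ge2x-C,\qquad\|\lambda\|_V^2\le2x+C,\qquad\max_s|\lambda^\top z_s|\le3/\sqrt{\log N}.$$

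For each net point, put $l_s=\lambda^\top z_s\mathbf 1\{|\lambda^\top z_s|\le3/\sqrt{\log N}\}$, which is predictable. Assumption 3.1 gives $\log\mathbb E(e^{l_s\epsilon_s}\mid\mathcal F_{s-1})\le l_s^2/2+C|l_s|^3$. Thus

$$\exp\sum_{s>t}\big\{l_s\epsilon_s-(1+C/\sqrt{\log N})l_s^2/2\big\}$$

has conditional mean at most one. At the net point found above it is at least $e^{x-C\sqrt{\log N}}$. Markov's inequality and a union bound finish the proof. $\square$

The remaining lemmas concern (P). Put $\phi=1+c/T$. The range of $c$ implies $\mathbb Eu_s^2\lesssim T/a$ for all $s\le T$. With sums over $s\le t$, define

$$\bar u=\frac{\sum u_{s-1}}t,\quad A=\frac{\sum u_{s-1}\Delta u_s}T,\quad B=\frac{\sum u_{s-1}^2}{T^2},\quad E=\frac{\sum(u_{s-1}-\bar u)w_s}T,$$

$$S=\Big(\frac{u_t}{\sqrt T},\frac{\bar u}{\sqrt T},A,B,E,\rho\Big),\quad D=B-\frac{t\bar u^2}{T^2},\quad U=\frac{E-\rho(A-\bar uu_t/T)}{\sqrt{1-\rho^2}}.$$

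Let $L_t$ be the oracle's likelihood ratio up to time $t$, so that $L_T=L$.

**Lemma A.2.** *(i) W.h.p., $\|S\|_\infty\lesssim\log N$. The quantity $\log L_t$ is a function of $S$, with Lipschitz constant $O(\log^4N)$ on $\{\|S\|_\infty\le C\log N,\ |\rho|\le1-1/(2\Lambda)\}$.*

*(ii) If $0\le t'-t\le4\xi T/a$ with $\xi\le1$, then $|\log L_{t'}-\log L_t|\lesssim\sqrt\xi\log N$ w.h.p., with a constant free of $\xi$.*

*Proof.* We have

$$r_s:=\frac{w_s-\rho\Delta u_s}{\sqrt{1-\rho^2}}=\frac{\mu_{\theta,c}}Tu_{s-1}+e_s^\perp,\tag{4}$$

where the $e_s^\perp$ are i.i.d. standard normal and independent of $u$. The oracle's data are equivalent to $\rho$, $u$ and the demeaned $r_s$. Their log density relative to $\theta=c=0$ is

$$\ell_t(\theta,c)=cA-c^2B/2+\mu_{\theta,c}U-\mu_{\theta,c}^2D/2,\qquad\text{and}\qquad L_t=\frac{\int e^{\ell_t}dG_1}{\int e^{\ell_t}dG_0}.\tag{5}$$

Since $|c|,|\mu_{\theta,c}|\lesssim a\le\log N$, every $\ell_t(\theta,c)$ has the stated Lipschitz constant, and so does $\log L_t$.

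Apply the Helmert transform $r_s^*=\sqrt{(s-1)/s}\,\{r_s-(s-1)^{-1}\sum_{j<s}r_j\}$, $s\ge2$, to each term of (4). This gives $r_s^*=\mu_{\theta,c}u_s^*/T+e_s^*$. The $e_s^*$ are again i.i.d. standard normal and independent of $u$, and $\mathbb E(u_s^*)^2\lesssim T/a$. Moreover,

$$U=T^{-1}\sum u_s^*r_s^*,\qquad D=T^{-2}\sum(u_s^*)^2,\qquad A=cB+T^{-1}\sum u_{s-1}v_s.$$

Over $n$ periods, the increments of $aA$, $a^2B$, $aU$ and $a^2D$ therefore have $L^2$ norms $\lesssim\sqrt{an/T}+an/T$. Both remaining claims follow from (F1), because $|\log L_{t'}-\log L_t|\le2\sup_{\theta,c}|\ell_{t'}-\ell_t|$. $\square$

**Lemma A.3.** *Let $t=T-2m\ge T/2$ with $m\asymp T/a$. Then $\hat S^{(2)}=S+O^*(T^{-1/2})$. W.h.p. the step regression satisfies (2), and the square root of its statistic is $|d^\top w|+O^*(T^{-1/2})$, where $d$ is the step vector scaled to unit length.*

*Proof.* Take $\sigma=\tau=1$ and subtract $\alpha/(1-\sum_j\gamma_j)$ from $y$. This changes neither the statistics nor (2). The vector of lags of $y$ becomes $Y_s=Y_s^e+Y_s^r$, where $Y_s^e$ comes from the stable autoregression driven by $e$. The remainder consists of a geometric transient and a stable filter of $\theta u/T$, so $\sum_s\|Y_s^r\|^2=O^*(1)$. Also $\|w-e\|=O^*(1)$.

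Consider either window, of length $n$, and let $P_0$ project onto $(1,Y_s)$. By (F2) and Cauchy–Schwarz, the Gram matrix divided by $n$ is within $O^*(T^{-1/2})$ of a matrix with eigenvalues bounded above and below. Also $\sum(1,Y_s)w_s=O^*(\sqrt T)$. So the coefficients from regressing $w$ on $(1,Y_s)$ are $O^*(T^{-1/2})$, and $\|P_0w\|=O^*(1)$. It follows that the residuals and $\Delta u$ have mean square $1+O^*(T^{-1/2})$, and that their mean product is $\rho+O^*(T^{-1/2})$.

This handles every coordinate of $\hat S^{(2)}$ except the fifth, for which it suffices to show $\sum(u_{s-1}-\bar u)Y_s=O^*(T)$. Cauchy–Schwarz gives this for $Y^r$, and $\bar u\sum Y_s^e=O^*(T)$. Each coordinate of $\sum u_{s-1}Y_s^e$ has mean $O(T)$ by stability. Its variance is at most $2\|\operatorname{Cov}Y^e\|\,\mathbb E\|u\|^2\lesssim T^2$, so (F1) applies.

The vector $d$ is orthogonal to constants and $\sum d_sY_s=O^*(1)$. Hence $d^\top P_0w$ and $\|P_0d\|$ are $O^*(T^{-1/2})$, which gives the claim about the statistic. The same bounds show that the eigenvalues of $V$ and $V_0$ are of order $m$ and $T$. The leverages are $O^*(T^{-1}\log T)$. Thus (2) holds. $\square$

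**Lemma A.4.** *Let $m\sim\xi T/a$, with $\xi>0$ fixed and small. There are constants $C_2,\xi_1>0$ such that, for large $N$, a causal unit and any $z>0$,*

$$|u_t|\ge C_2z\sqrt m\quad\Longrightarrow\quad\mathbb P(|d^\top w|\ge z\mid\mathcal F_t)\ge1-\Phi\big(z/\sqrt{1+\xi_1}\big).$$

*Proof.* Write $\beta=\theta/T$ and index $d$ by $1,\dots,2m$. Put $g_l=\sum_{j>l}d_j\phi^{j-1-l}$ and $G=\sum_{l=1}^{2m}g_l^2$. Then

$$d^\top w=\beta g_0u_t+\sum_{l=1}^{2m}(\beta g_lv_{t+l}+d_le_{t+l}),$$

which is conditionally Gaussian. Since $m|1-\phi|\lesssim\xi$, direct summation gives $G\asymp m^2$ and $|g_0|\asymp|1-\phi|m^{3/2}$, with absolute constants. Squaring $g_{l-1}=d_l+\phi g_l$ and summing gives

$$2\phi\sum_lg_ld_l=g_0^2+(1-\phi^2)G-1.$$

Put $\chi=|\beta||1-\phi|m^2\lesssim\xi^2$. The conditional variance is $1+\beta^2G+2\beta\rho\sum g_ld_l$. Here $\beta\to0$, while $|\beta|m$ is bounded away from zero. So, for some constants $C_1,\xi_1>0$ with $C_1\chi\le1/2$, the variance is at least

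$$1+\xi_1-C_1\chi\ge(1+\xi_1)(1-C_1\chi)^2.$$

The absolute conditional mean is of order $\chi|u_t|/\sqrt m$, so it is at least $C_1\chi z$ when $C_2$ is large. The Gaussian tail on the side of the mean gives the result. $\square$

### A.2. Proof of Theorem 3.2

For each split and summary, the thresholds (3) are $\mathcal F_t$-measurable and at most $5\log N$. Also $\sum_i(Mk_i)^{-1}\le1+\log N$. There are $O(\log^2N)$ splits and three summaries. By Lemma A.1, the probability of selecting a null unit is at most

$$C(\log N)^3\exp\{C\sqrt{\log N}-(\log N)^{3/4}/2\}.$$

This implies the stated bound. $\square$

### A.3. Proof of Proposition 3.4

Let $R_j$ be the $3jh$-neighborhood of $R_0$, and put $Q_j=Q(S\in R_j)$. By (a), $Q_0\ge1/N$. So some $j\le\log N$ has $Q_{j+1}\le eQ_j$, and $R_{j+1}\subset R^+$ for large $N$. Put

$$n=e^{(1-\xi_0/2)x},\qquad N'=\lceil n/(pQ_j)\rceil.$$

By (a), $N'\le N$. Consider only the units with labels at most $N'$.

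By (b), the expected number of them with $S_i\in R_{j+1}$ is at most $2N'pQ_{j+1}\lesssim n$. With probability tending to one, their number is therefore at most $e^{(1-\xi_0/4)x}$.

The number that are causal, have $S_i\in R_j$ and satisfy $F_i$ is binomial. By (c), its mean is at least $e^{\xi_0x/2}\to\infty$. So such a unit $i$ exists with probability tending to one.

By (d), every peer $i'$ of $i$ has $\|S_{i'}-S_i\|_\infty\le3h$, and hence $S_{i'}\in R_{j+1}$. Thus $k_i\le e^{(1-\xi_0/4)x}$, and

$$\delta_i\le2(1-\xi_0/4)x+o(\log N)<2x\le W_i.\qquad\square$$

### A.4. Proof of Theorem 3.5

For part (i), Theorem 3.2, applied conditionally on the parameters, excludes false discoveries. It remains to verify the hypotheses of Proposition 3.4.

**Part (i) under (P).** Choose a small fixed $\xi$ and a split $t=T-2m$ with $m\sim\xi T/a$. Such a split exists because $m_0=o(T/a)$. By Lemma A.2(ii), for small enough $\xi$, both $\log L_T$ and $\log L_t$ are w.h.p. within $(\eta/3)\log N$ of $\log L_{t-m}$. In particular,

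$$Q(L_{t-m}\ge N^{b+2\eta/3})\ge\tfrac12N^{b-1+\eta}.$$

Put $x=\eta_0\log N$ and $z=\sqrt{2x}+1$. Given the parameters and the past at time $t-m$, the variable $u_t$ is Gaussian with variance of order $m$. So $|u_t|\ge2C_2z\sqrt m$ has conditional probability at least $e^{-Cz^2}$. This is at least $N^{-\eta/4}$ if $\eta_0\le\eta/2$ is small enough. Therefore

$$R_0=\{S:\ L_t(S)\ge N^{b+\eta/3},\ |u_t|\ge2C_2z\sqrt m,\ \|S\|_\infty\le C\log N,\ |\rho|\le1-1/\Lambda\}$$

has $Q$-probability at least $N^{b-1+\eta/2}$, which gives (a).

On $R^+$, Lemma A.2(i) gives $L_t\ge N^b$. Since $L_t$ is a function of $S$, it is also the likelihood ratio of $S$, and (b) follows. As $z\sqrt{m/T}$ is bounded away from zero, $|u_t|\ge C_2z\sqrt m$ on $R^+$. Lemma A.4 then gives (c) with $F=\{|d^\top w|\ge z\}$ and any $\xi_0<\xi_1/(1+\xi_1)$. Lemmas A.2(i) and A.3 give (d), with $M\lesssim(h^{-1}\log N)^6$.

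**Part (i) under (S).** Take $m\sim\xi T$ and use $\hat S^{(1)}$. Let $\Omega$ be the stationary second-moment matrix of $q_s$ for the unit's type, at $\Delta=0$. It is positive definite and determines the type. The perturbation changes these moments by $O(\sqrt{\log N/T})$. So, by stability and (F2), on any given window of length $n\asymp T$,

$$\Big\|\sum q_sq_s^\top-n\Omega\Big\|\lesssim\sqrt{n\log N}\quad\text{w.h.p.}\tag{6}$$

Let $z_s$ contain the constant and all lags, and put $\mathbf y_s=(y_s,x_s)^\top$. Then $L_t=\int e^{\ell_t}dG_1/\int e^{\ell_t}dG_0$, where

$$\ell_t(\Delta)=\sqrt{\frac{\log N}T}\sum_{s\le t}(\Delta z_s)^\top\Sigma^{-1}(\mathbf y_s-\Pi z_s)-\frac{\log N}{2T}\sum_{s\le t}\|\Delta z_s\|_{\Sigma^{-1}}^2.$$

For each type, $\log L_t$ is thus an $O(\sqrt{\log N})$-Lipschitz function of $\hat S^{(1)}$. The first sum is a linear function of $\sum q_sq_s^\top$ that vanishes at $\Omega$. So (6) gives $|\log L_T-\log L_t|\lesssim\sqrt\xi\log N$ w.h.p. Choose $\xi$ to make this at most $(\eta/2)\log N$.

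Set $S=\hat S^{(1)}$ if this is within $C\sqrt{\log N}$ of the center $t\Omega/\sqrt T$ of the unit's type, and $S=0$ otherwise. Different centers are at distance of order $\sqrt T$ from each other and from zero. Hence a nonzero $S$ determines the type, and its likelihood ratio is $L_t$. The set $R_0=\{S\ne0:L_t(S)\ge N^{b+\eta/2}\}$ then satisfies (a) and (b) whenever $\eta_0\le\eta/2$.

By (6), $\operatorname{tr}V\le C_3m$ w.h.p. Define

$$F=\Big\{\Big\|\sum_{s>t}z_s\epsilon_s\Big\|^2\le2\Sigma_{11}C_3m\Big\}\cup\{\operatorname{tr}V>C_3m\}.$$

Stop the sum before the accumulated trace exceeds $C_3m$. Markov's inequality then gives $Q(F\mid S)\ge1/2$, so (c) holds with $\xi_0=1/2$.

W.h.p., the eigenvalues of $V$ and $V_0$ are of order $T$, the leverages are $O(\log(NT)/T)$, and $\mathrm{RSS}_0\lesssim m$. So (2) holds. For a causal unit on $F$, we also have $\sqrt{\mathrm{RSS}_0-\mathrm{RSS}_1}\ge C^{-1}\sqrt m\,\|\beta\|-C$. Therefore $W_i\gtrsim\xi\log N$, and (d) holds for small $\eta_0$.

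**Part (ii).** Under (S), put $L'=L$. Under (P), draw the $\alpha_i/\sigma_i$ independently from the standard Laplace law. They are all admissible with probability at least $1-1/N$. Let $L'$ be the resulting full-data likelihood ratio of one unit.

By (4), the only observation beyond those defining $L$ is

$$\frac{\alpha}{\sigma\sqrt{1-\rho^2}}+\frac{\mu_{\theta,c}\bar u}T+\overline{e^\perp}.$$

Given the other observations and $(\theta,c)$, its density is a shift by $\mu_{\theta,c}\bar u/T$ of a density with 1-Lipschitz logarithm. Hence $|\log(L'/L)|\lesssim a|\bar u|/T$, and $L'\le2L$ w.h.p.

The posterior probability that unit $i$ is causal is $pL_i'/(1-p+pL_i')$. So any rule names a causal unit with probability at most

$$Np\,Q(L'>2N^{b-\eta})+\frac{2N^{-\eta}}{1-p}\le\mathcal D_N(b-\eta)+o(1).$$

Under (P) this is an average over intercepts, so it holds up to $o(1)$ for some admissible choice.

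**The consequence.** Take $\eta=(b-b')/3$. The last bound shows that $\mathcal D_N(b-\eta)$ is bounded away from zero. Then

$$N^{1-b'}Q(L\ge N^{b'+\eta})\ge N^{3\eta}\mathcal D_N(b-\eta)\ge N^\eta$$

for large $N$, and part (i) applies at $b'$. $\square$

### A.5. Proof of Theorem 3.6

**Part (i).** Work under $Q$ with $t=T$. Write $v_s=\sqrt T\{\mathbb W(s/T)-\mathbb W((s-1)/T)\}$ for a Brownian motion $\mathbb W$. By (4), $U=\mu_{\theta,c}D+\sqrt D\,Z$, with $Z$ standard normal and independent of $(\mathbb W,\theta,c)$. Put

$$J(r)=\mathbb W(r)+c\int_0^re^{c(r-s)}\mathbb W(s)\,ds,\qquad f_N=\frac J{\sqrt{\log N}},\qquad\zeta_N=\mu_{\theta,c}\|\tilde f_N\|_2+\frac Z{\sqrt{\log N}}.$$

By Schilder's theorem, $(\mathbb W,Z)/\sqrt{\log N}$ satisfies a large deviation principle in the uniform norm, with speed $\log N$ and good rate $\frac12\int(g')^2+\frac12z^2$. The independent pair $(\theta,c)$ satisfies one with rate zero on $\operatorname{supp}G_1$ and infinity elsewhere. By the contraction principle, $(f_N,\zeta_N)$ has rate $I_1$ (Dembo & Zeitouni, 1998, Theorems 5.2.3 and 4.2.1).

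Call an error *negligible* if it exceeds any fixed positive number with probability smaller than every power of $N$. Summation by parts and the modulus of continuity of $\mathbb W$ show that $T^{1/3}\sup_r|u_{\lfloor rT\rfloor}/\sqrt T-J(r)|$ is negligible. Also $2A=\{u_T^2-\sum(\Delta u_s)^2\}/T$. By (5), uniformly in its arguments and up to a negligible error, $\ell_T(\theta,c)/\log N$ equals $\Psi_{\theta,c}(f_N,\zeta_N)$, where

$$\Psi_{\theta,c}(f,\zeta)=\frac c2f(1)^2-\frac{c^2}2\|f\|_2^2+\mu_{\theta,c}\,\zeta\|\tilde f\|_2-\frac{\mu_{\theta,c}^2}2\|\tilde f\|_2^2.$$

The supports are compact, so $(\log N)^{-1}\log\int N^{\Psi_{\theta,c}}dG_j\to\max_{\operatorname{supp}G_j}\Psi_{\theta,c}$ uniformly on bounded sets of $(f,\zeta)$. Hence, up to a negligible error, $\log L/\log N=\Psi(f_N,\zeta_N)$, where

$$\Psi=\max_{\operatorname{supp}G_1}\Psi_{\theta,c}-\max_{\operatorname{supp}G_0}\Psi_{\theta,c}.$$

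This function is continuous and homogeneous of degree two. Expanding squares shows that $\Psi=I_0-I_1$ wherever these are finite. By homogeneity, the infima of $I_1$ over $\{\Psi\ge x\}$ and $\{\Psi>x\}$ both equal $\nu x$ for $x>0$, where $\nu=\inf_{\Psi>0}I_1/\Psi$ may be infinite. Therefore

$$\frac{\log Q(L\ge N^x)}{\log N}\to-\nu x.\tag{7}$$

Since $I_0=I_1$ when $f=0$, we have $b^*=1/(1+\nu)$. Theorem 3.5 gives part (i).

**Part (ii).** Use the Laplace intercepts and $L'$ from Section A.4. Since $(\sqrt{1+v}-1)^2\le\min(v^2,|v|)$, the squared Hellinger distance between $P$ and $(1-p)P+pQ$ is at most

$$p^2+p\,\mathbb E_Q\min(pL',1).$$

Partitioning the range of $\log L/\log N$ and using (7) bounds the expectation by $N^{-b\min(1,\nu)+o(1)}$. The squared distance is thus $o(1/N)$ when $b>\max(b^*,1/2)$. So the total variation distance between the two panel laws tends to zero. The intercepts are admissible with probability tending to one, which proves the claim.

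**Part (iii).** Shift $\zeta$ by $\mu_{0,c}\|\tilde f\|_2$, and put $g^2=\int(f'-cf)^2$. Then

$$\frac{I_1}{I_0}=\frac{g^2+(\zeta-\theta\|\tilde f\|_2/\sqrt{1-\rho^2})^2}{g^2+\zeta^2}.$$

Since $\sup\|\tilde f\|_2^2/g^2=\lambda(c)$, the infimum is $s^2$, where $s$ is the smaller singular value of $\begin{pmatrix}1&0\\-\sqrt\varpi&1\end{pmatrix}$. The determinant is one, so $s^2+s^{-2}=2+\varpi$. Substituting $s^2=1-b^*$ finishes the proof. $\square$

### A.6. Proof of Proposition 3.7

When $\rho=0$, the path $u$ is independent of $e$. The proof of Lemma A.3 then applies on the full sample with $d$ proportional to $(u_{s-1}-\bar u)_{s\le T}$. It shows that the square root of the Wald statistic is $|U|/\sqrt D+O^*(T^{-1/2})$.

For null units, $U/\sqrt D$ is standard normal. For causal units, $U/\sqrt{D\log N}$ equals $\zeta_N$ up to a negligible error, and

$$\inf\{I_1(f,\zeta):\zeta^2\ge2x\}=x/(1+\varpi).$$

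So the largest causal Wald statistic is at most $\{2(1-b)(1+\varpi)+o_p(1)\}\log N$. If $\varpi<b/(1-b)$, choose $x$ strictly between $(1-b)(1+\varpi)$ and $1$. With probability tending to one, $N^{1-x+o(1)}$ null units exceed $2x\log N$, and no causal unit does.

For any fixed $\theta$, the largest Wald statistic is $O_p(\log N)$. The threshold of $J_{PE}$ is at least $2\log N\log\log T$, which proves the last claim. $\square$

### A.7. Proof of Theorem 3.8

**Part (i).** Put $\vartheta=|\theta_0|/\sqrt{1-\rho^2}$. By (4) and (5),

$$\mathbb E_QL^q=\mathbb E\exp\{q(q+1)\vartheta^2(\log N)^2D/2\}.$$

We evaluate this by an eigenvalue calculation, as in Bryc & Dembo (1997). Write $D=\sum_j\lambda_jZ_j^2$ with independent standard normal $Z_j$. The map from $v$ to $u$ has norm at most $1/(1-\phi)$, so $\lambda_j\le c^{-2}$. Up to rank one, the precision matrix of $(u_1,\dots,u_{T-1})$ is tridiagonal Toeplitz with entries $1+\phi^2$ and $-\phi$. Demeaning is another rank-one change. So the $\lambda_j$ interlace, with index shift at most two, the numbers

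$$\{c^2+4\phi T^2\sin^2(\pi j/2T)\}^{-1},\qquad1\le j<T.$$

If $q(q+1)\vartheta^2<\kappa^2$, this shift changes $\log\mathbb E_QL^q$ by $O(1)$. Dominated convergence of Riemann sums gives

$$\frac{\log\mathbb E_QL^q}{\log N}\to-\frac12\int_0^\infty\log\Big(1-\frac{q(q+1)\vartheta^2}{\kappa^2+\pi^2s^2}\Big)ds=\frac{\kappa-\sqrt{\kappa^2-q(q+1)\vartheta^2}}2=:\psi(q).$$

The function $\psi$ is smooth and strictly convex, and $\psi'$ diverges at the right end of its domain. For $x>\psi'(0)=\vartheta^2/(4\kappa)$, the Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Section 2.3) gives $Q(L\ge N^x)=N^{-I(x)+o(1)}$, with

$$I(x)=\sup_q\{qx-\psi(q)\}=\tfrac14\sqrt{(4\kappa^2+\vartheta^2)(1+4x^2/\vartheta^2)}-\tfrac12(\kappa+x).$$

For $x\le\psi'(0)$ the exponent is zero, by monotonicity.

As $\vartheta^2$ increases from $0$ to $4\kappa b$, the value $I(b)$ decreases strictly from $\infty$ to $0$. In this range, $I(b)=1-b$ is equivalent to

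$$\frac{4\kappa b}\vartheta+\vartheta=4\sqrt{\kappa+1-b},\qquad\frac{4\kappa b}\vartheta-\vartheta=4\sqrt{(\kappa+1)(1-b)}.$$

Subtracting gives the stated boundary, and Theorem 3.5 applies with $a=\log N$.

**Part (ii).** Under $Q$, we have $\log L=\mathcal M+\mathcal V/2$. Here $\mathcal M$ is a martingale with conditionally Gaussian increments and predictable variation

$$\mathcal V=\frac{\sum_s(\beta^\top X_s)^2}{\sigma^2(1-\rho^2)}.$$

By (6), $|\mathcal V-2r_*\log N|\le1$ w.h.p. Represent $\mathcal M$ as a stochastic integral. The Dambis–Dubins–Schwarz time change gives $\mathcal M=\mathbb B(\mathcal V)$ for a Brownian motion $\mathbb B$. Hence, w.h.p.,

$$\log L=\mathbb B(2r_*\log N)+r_*\log N+O(\sqrt{\log N}).$$

It follows that $Q(L\ge N^x)=N^{-(x-r_*)_+^2/(4r_*)+o(1)}+O(N^{-3})$. Finally, $(b-r_*)_+^2/(4r_*)<1-b$ exactly when $r_*>(1-\sqrt{1-b})^2$. Theorem 3.5 completes the proof. $\square$
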